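\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Gcal{\mathcal{G}}
\def\Tcal{\mathcal{T}}
\def\Ucal{\mathcal{U}}
\def\Ot{\tilde O}
\def\Tave{T_{\mathrm{ave}}}
\def\bx{\mathbf{x}}
\def\bw{\mathbf{w}}
\def\bv{\mathbf{v}}
\def\bg{\mathbf{g}}
\def\bz{\mathbf{z}}

\title{Sorting by Dissent: State-Dependent Gossip within Polylogarithmic Factors of the Bottleneck Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ agents on a fixed connected graph seek the average of their values. They use asynchronous exchanges, at unit rate per agent, in which two neighbors replace their values by convex combinations with the same sum. On a line, averaging the most dissenting neighbors needs time $\Omega(n^2)$, just as randomized gossip does. We show that state dependence can nevertheless remove this diffusive slowdown. We give a time-invariant rule in which the only variable an agent keeps is its value, and neighbors either swap or average. The rule uses a layout computed once from the graph and compares values within polylogarithmically many hops. On every graph with vertex expansion $h$, it reduces the expected variance by a factor of four in time $h^{-1}(\log n)^{O(1)}$. Every scheme made of such exchanges needs time $1/(4h)$, even with unlimited memory and global information. Versions that look only a constant number of hops away take time $O(n)$ on every graph and $\Theta(n^{1/m})$ on grids of fixed dimension $m$. Applied coordinatewise, the rule gives the same network dependence in the distributed subgradient method for Lipschitz convex objectives.
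\end{abstract}

\section{Introduction}

Distributed subgradient methods alternate local descent with a mixing step that keeps the agents' estimates close \cite{NO}. In gossip algorithms the mixing is done by pairs of neighbors at random times \cite{BGPS}. This requires no synchronization and no auxiliary variables, but it is diffusive: on a line of $n$ agents, reducing the disagreement by a constant factor takes on the order of $n^2$ exchanges per agent.

A natural remedy is to let the exchanges depend on the state. Greedy gossip averages an agent with its most dissenting neighbor \cite{UOCR}, and a related selection rule has been analyzed for dual methods \cite{CLMS}. Verma, Vasconcelos, Mitra and Touri \cite{VVMT} placed max-dissent rules in a general framework of state-dependent doubly stochastic mixing and proved convergence of the resulting subgradient methods. They observed speedups in experiments and left open how fast state-dependent averaging is in terms of the graph. We ask how much state dependence can gain at all.

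There is reason to expect little. Olshevsky and Tsitsiklis \cite{OT} proved an $\Omega(n^2)$ bound on the line for smooth, time-invariant, nearest-neighbor updates of a single value. They suggested that a larger state is essential for speed, and asked whether agents that choose among a few update functions can do better. The standard accelerations indeed add a resource. Lifted Markov chains use several copies of each agent \cite{DHN,CLP,JSS}, momentum methods use extra variables \cite{Ol,EHM}, geographic gossip uses long routes \cite{DSW}, and successive over-relaxation uses a coordinated update order \cite{Young}. The result closest to ours is that of Chen, Lov\'asz and Pak \cite{CLP}: lifting reduces the mixing time of a chain to its inverse conductance, up to logarithmic factors.

We prove a result of this kind without lifting, for asynchronous exchanges between neighbors. The idea is to use the state to \emph{create} dissent before averaging it away. On a line, group the agents into consecutive pairs and call the leftmost pair the root. Adjacent pairs compare their minima, and also their maxima, and swap so that the pair nearer the root gets the larger minimum and the smaller maximum. Once no swap is possible, the interval spanned by each pair contains that of the root. All pairs then straddle a common point, so averaging within the pairs removes at least half of the variance. The swaps act like a sorting network, which takes linear time. Our work is to make this robust to asynchrony and subgradient steps, and to extend it to all graphs.

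Several ingredients are borrowed. Swaps appear in quantized gossip \cite{KBS}, and nested intervals appear, in the opposite order, in interval heaps \cite{vLW}. We reduce to two-valued states as in the zero-one principle for sorting, and integrate over thresholds as in the proof of Cheeger's inequality. Embedding an expander through the cut-matching game \cite{KRV} is a technique from routing \cite{RZ}. Bottleneck lower bounds for convex updates are standard; see \cite{Nar}.

\subsection{Contributions}
All results concern a fixed, connected, undirected graph, and the rule depends on a layout computed from that graph.
\begin{itemize}
\item We introduce \emph{Sorting Gossip}, a memoryless asynchronous rule whose decisions depend only on the order of nearby values.
\item We prove that its averaging time is $h^{-1}(\log n)^{O(1)}$, using comparisons within $(\log n)^{O(1)}$ hops. On every graph this is optimal, up to the polylogarithmic factor, among schemes of convex pairwise exchanges at unit rate per agent.
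\item With comparisons within $O(1)$ hops, we obtain time $O(n)$ on every graph and $\Theta(n^{1/m})$ on grids of fixed dimension $m$. On these grids, randomized gossip and the max-dissent schemes of \cite{VVMT} need $\Omega(n^{2/m})$ exchanges per agent.
\item We show that the upper bounds carry over to the subgradient method for Lipschitz convex objectives, with no dependence on the dimension, when the rule is applied to each coordinate.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:problem} gives the model. Section~\ref{sec:schemes} states the lower bounds and defines Sorting Gossip, and Section~\ref{sec:selection} bounds how often its comparisons take place. Section~\ref{sec:conv} contains the main theorem, Section~\ref{sec:rate} treats the subgradient method, and Section~\ref{sec:end} concludes. Technical proofs are in the appendices.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. If $X\in\R^{n\times d}$ has rows $\bx_i$ with mean $\bar\bx$, then $V(X)=\sum_i\|\bx_i-\bar\bx\|^2$. The notation $\Ot(\cdot)$ hides a factor $C(\log n)^C$ with $C$ an absolute constant. The edge expansion of a multigraph is the minimum, over nonempty sets $S$ of at most half its vertices, of the number of edges leaving $S$ divided by $|S|$.

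\section{Problem Formulation}\label{sec:problem}

Let $\Gcal$ be a connected graph on $[n]$, $n\ge2$. Agent $i$ knows a function $f_i:\R^d\to\R$, and the agents wish to minimize $F=\frac1n\sum_i f_i$.

\begin{assumption}\label{as:opt}
Each $f_i$ is convex, with subgradients of norm at most $L$. The function $F$ has a minimizer $\bw^*$, and all agents start at a common point within distance $R$ of $\bw^*$.
\end{assumption}

The mixing step is built from exchanges of scalars. An \emph{exchange} of weight $a\in[0,1]$ on an edge $\{i,j\}$ is the doubly stochastic update
\[
(x_i,x_j)\gets\big((1-a)x_i+ax_j,\ ax_i+(1-a)x_j\big).
\]
It lowers $V$ by $2a(1-a)(x_i-x_j)^2$. Weight $1/2$ is an average and weight $1$ is a swap.

\begin{definition}[Gossip scheme]\label{def:scheme}
A gossip scheme is a random process of exchanges in continuous time in which, for every $t$, each agent takes part in at most $t$ exchanges during $[0,t]$ in expectation. Times, edges and weights may depend on the entire history. Its averaging time $\Tave$ is the infimum of those $t$ for which $\E V(\bx(t))\le V(\bx(0))/4$ for all $\bx(0)\in\R^n$.
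\end{definition}

Two graph parameters will appear. Let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$. The \emph{vertex expansion} and the \emph{spread constant} \cite{ABS} are
\[
h=\min_{0<|S|\le n/2}\frac{|\partial S|}{|S|},\qquad
\sigma^2=\max\Big\{\frac{V(\bv)}n:\ \bv\in\R^n,\ |v_i-v_j|\le1\text{ on all edges}\Big\}.
\]
Always $h\le2$. The grid $[\ell]^m$, $\ell\geq 2$, has $h\le3/\ell$ and $\sigma^2\ge(\ell^2-1)/12$, as one sees by using the first coordinate.

\section{State-dependent average-consensus}\label{sec:schemes}

\subsection{Limits of gossip}
Call a scheme \emph{state-independent} if the edges are activated by independent Poisson processes whose intensities and weights are prescribed functions of time. This includes randomized gossip with any choice of probabilities.

\begin{proposition}\label{prop:lower}
Every gossip scheme has $\Tave\ge1/(4h)$. If the scheme is state-independent, or if all its weights are at most $1/2$, then also $\Tave\ge\sigma^2$.
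\end{proposition}

The proof is in Appendix~\ref{app:lower}. The second bound uses only the total number of exchanges in the network. It therefore shows that Global Max-Gossip, Local Max-Gossip and Load-Balancing \cite{VVMT} all need $n\sigma^2/2$ exchanges in the worst case. If agents $r$ hops apart may exchange, the same proof gives $\sigma^2/r^2$.

\subsection{Layouts}

\begin{definition}[Layout]
A layout with parameters $(K,b,s)$ consists of a partition of $[n]$ into blocks of between $2$ and $b$ agents, and rooted forests $\Tcal_1,\dots,\Tcal_K$ whose vertices are blocks, such that:
\begin{enumerate}[(i)]
\item Every tree has at most $s$ blocks, and each child block is joined to its parent by an edge of $\Gcal$.
\item Every block lies in $\Tcal_K$. A block that also lies in another forest has at least $2K$ agents.
\item Each block is designated as connected or as a twin block. A connected block induces a connected subgraph of $\Gcal$. A twin block is a leaf of $\Tcal_K$, lies in no other forest, and consists of two agents with a common neighbor, their hub, in the parent block.
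\end{enumerate}
\end{definition}

Twin blocks are needed for graphs such as the star. In each connected block fix a rooted spanning tree, and call the parent of an agent in this tree its \emph{mate}. The mate of a twin is its hub.

List the values of a block $B$ in increasing order and label the positions. If $|B|\ge2K$, the first $K$ positions get the labels $-K,\dots,-1$ and the last $K$ get $1,\dots,K$. Otherwise the first gets $-K$ and the last gets $K$. All other positions get $0$. The nonzero labels are the \emph{lanes} of $B$, and $y_\lambda(B)$ is the value with label $\lambda$. In particular, $y_{-K}(B)$ is the minimum and $y_K(B)$ the maximum.

\subsection{Sorting Gossip}
Set
\begin{equation}\label{eq:par}
p=\frac1{30Kb^5},\quad q=\frac p{24b^2},\quad \omega=3b^4,\quad \tau=\frac{96s}q,\quad t_0=\tau\omega,\quad \eta=\frac1{t_0}.
\end{equation}
Each agent $i$, in block $B$, acts at the rings of independent Poisson clocks.
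\begin{enumerate}[1.]
\item \textbf{Shuffle.} If $B$ is connected and $i$ has a mate, they swap at rate $1/(2b)$.
\item \textbf{Average.} If $i$ has a mate, they average at rate $\eta$.
\item \textbf{Sort.} For each lane $\lambda$ of $B$, at rate $p$, agent $i$ checks whether $x_i=y_\lambda(B)$. If so, it receives an \emph{offer} from every neighbor $j$ that lies in a child $C$ of $B$ in $\Tcal_{|\lambda|}$ and has $x_j=y_\lambda(C)$. It selects an offer that maximizes the signed dissent $\operatorname{sign}(\lambda)(x_i-x_j)$, and swaps with $j$ if this dissent is positive.
\end{enumerate}
No variable other than $x_i$ is kept between actions, and the rule does not change with time. A sorting step compares values within $b+1$ hops of $i$. For vector states, the rule is run on each coordinate with the same clocks; different coordinates may select different offers.

\section{On the selection of dissenting values}\label{sec:selection}

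Divide time into \emph{windows} of length $\omega$. To accommodate subgradient steps, we allow an arbitrary \emph{perturbation}, which may depend on the past, to be added to the state at the end of each window.

Fix a coordinate, and let $C$ be a child of $B$ in $\Tcal_{|\lambda|}$. We say that $C$ is \emph{served} in lane $\lambda$ when an agent of $B$ that holds $y_\lambda(B)$ performs the sorting step for $\lambda$ and receives an offer from $C$.

\begin{proposition}\label{prop:serve}
Sorting Gossip is a gossip scheme. In each window, conditionally on the past, each such $C$ is served in lane $\lambda$ with probability at least $q$.
\end{proposition}

The proof, in Appendix~\ref{app:serve}, uses the shuffles to bring the two relevant values to the ends of one edge.

\section{Convergence of Sorting Gossip}\label{sec:conv}

Fix a coordinate and a threshold $\theta$. Give agent $i$ the bit $1$ if $x_i>\theta$ and $0$ otherwise. A block is \emph{full} if all its bits are $1$, \emph{empty} if all are $0$, and \emph{mixed} otherwise. Let $M(t)$ be the number of mixed blocks.

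Block $B$ holds a \emph{token} in a lane $\lambda<0$ if $y_\lambda(B)>\theta$, and in a lane $\lambda>0$ if $y_\lambda(B)\le\theta$. Thus a token in lane $-K$ means that $B$ is full, and one in lane $K$ means that $B$ is empty. No block holds tokens in both lanes $k$ and $-k$.

If a sorting swap in lane $\lambda$ exchanges different bits, then beforehand the child holds a token in that lane and the parent does not. We record such a swap as a \emph{move} of this token to the parent, followed by whichever creations and deletions of tokens, in any lanes, make the record correct. Each creation or deletion is a \emph{fault}. Each creation or deletion caused by an average or a perturbation is also a fault. Let $N(t)$ be the number of faults up to time $t$.

\begin{definition}[Mixing layout]
A layout is $\gamma$-mixing, $\gamma\in(0,1]$, if for every initial state, threshold and choice of perturbations,
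\[
\Phi:=M(0)+\E N(t_0)\ \ge\ \gamma\min\{n_0,n_1\},
\]
where $n_0$ and $n_1$ are the initial numbers of bits equal to $0$ and $1$.
\end{definition}

For such a layout put
\begin{equation}\label{eq:tstar}
\kappa=\Big(\frac{\gamma}{400K^2}\Big)^2,\qquad t_*=\frac{t_0}{\kappa^2}=O\big(sK^9b^{11}\gamma^{-4}\big).
\end{equation}

\begin{theorem}[Contraction property]\label{thm:contract}
Run Sorting Gossip with a $\gamma$-mixing layout from $X(0)\in\R^{n\times d}$. Suppose each perturbation has Frobenius norm at most $u$, and let $U=2\tau u$. Then
\[
\E V\big(X(2t_0)\big)\le(1-\kappa)V\big(X(0)\big)+4U^2/\kappa^2 .
\]
\end{theorem}

Theorem~\ref{thm:contract} is proved in Appendix~\ref{app:contract}. Our main result combines it with the construction of good layouts.

\begin{theorem}[Main theorem]\label{thm:main}
In each of the following cases there is a mixing layout with the stated parameters:
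\begin{enumerate}[(a)]
\item every connected graph, with $t_*=\Ot(1/h)$ and $b=\Ot(1)$;
\item every connected graph, with $t_*=O(n)$ and $b=4$;
\item the grid $[\ell]^m$, with $t_*\le C_m\ell$ and $b=3^m$, where $C_m$ depends only on $m$.
\end{enumerate}
Without perturbations, Sorting Gossip with this layout satisfies, for all $d$, $X(0)$ and $t\ge0$,
\[
\E V\big(X(t)\big)\le2e^{-t/t_*}\,V\big(X(0)\big).
\]
\end{theorem}

Since $\Tave\le t_*\ln8$, Proposition~\ref{prop:lower} gives the following consequence.

\begin{corollary}
On every connected graph, Sorting Gossip with a suitable layout has averaging time within a factor $\Ot(1)$ of the best gossip scheme. On the grid $[\ell]^m$ with $m$ fixed, its averaging time is $\Theta(\ell)$, whereas state-independent schemes and schemes with weights at most $1/2$ need $\Omega(\ell^2)$.
\end{corollary}

The argument has two halves. The first says that faults produce dissent inside blocks, where averaging can use it. Let $\Pi(t)$ count the changes of agents' bits caused by averages and perturbations up to time $t$.

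\begin{lemma}\label{lem:fault}
For every layout, $M(0)+N(t)\le4K^2M(t)+5K\,\Pi(t)$.
\end{lemma}

This lemma, proved in Appendix~\ref{app:contract}, is the basis of Theorem~\ref{thm:contract}. The second half says that faults must be numerous. Tokens of lanes $k$ and $-k$ both travel to the root of their tree, and the root cannot hold both. The next two lemmas, proved in Appendix~\ref{app:mix}, rest on this conflict.

\begin{lemma}\label{lem:simple}
Every connected graph has a $\frac18$-mixing layout with parameters $(1,4,n)$. The grid $[\ell]^m$ has a $(4m3^m)^{-1}$-mixing layout with parameters $(m,3^m,\ell)$.
\end{lemma}

Call the trees of $\Tcal_K$ \emph{clusters}. A layout is \emph{$\beta$-wired} if every cluster has at least $s/\beta$ blocks, every tree of the other forests is a \emph{wire}, and the wires form a multigraph on the clusters with edge expansion at least $1/2$. Here a wire is a path that joins the roots of two clusters and is rooted at one of its ends.

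\begin{lemma}\label{lem:wired}
A $\beta$-wired layout is $(10\beta Kb)^{-1}$-mixing.
\end{lemma}

\begin{lemma}\label{lem:exist}
There is an absolute constant $C_0$ such that every connected graph with $n\ge C_0$ and $n\ge h^{-1}(\log n)^{C_0}$ has a $\beta$-wired layout with $K,b,\beta=\Ot(1)$ and $s=\Ot(1/h)$.
\end{lemma}

Lemma~\ref{lem:exist} is proved in Appendix~\ref{app:exist}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cases (b) and (c) follow from Lemma~\ref{lem:simple} and \eqref{eq:tstar}. If Lemma~\ref{lem:exist} applies, case (a) follows from it, Lemma~\ref{lem:wired} and \eqref{eq:tstar}. Otherwise $n=\Ot(1/h)$, and case (b) gives (a). Without perturbations $V$ is non-increasing, so Theorem~\ref{thm:contract} and the Markov property give
\[
\E V(X(t))\le(1-\kappa)^{\lfloor t/(2t_0)\rfloor}V(X(0))\le2e^{-\kappa t/(2t_0)}V(X(0)).
\]
Finally, $\kappa/(2t_0)\ge1/t_*$.
\end{proof}

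\section{Convergence Rate of the Subgradient Method}\label{sec:rate}

In this section $k$ counts windows. Let $W(k+1)$ be the result of running Sorting Gossip for one window from $X(k)$, and set
\begin{equation}\label{eq:sub}
X(k+1)=W(k+1)-\alpha\,G(k+1),
\end{equation}
where row $i$ of $G(k+1)$ is a subgradient $\bg_i$ of $f_i$ at $\bw_i(k+1)$. This is the iteration of \cite{VVMT} with one window as its mixing step. A window has constant length in cases (b) and (c) of Theorem~\ref{thm:main}, for fixed $m$, and polylogarithmic length in case (a).

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{as:opt} hold and use a mixing layout. Run \eqref{eq:sub} for $J$ windows, that is, for time $t=J\omega$, with $\alpha=R/(L\sqrt{8cJ})$ and $c=6\tau/\kappa^2$. Then $\tilde\bw_i=\frac1J\sum_{k=1}^J\bw_i(k)$ satisfies
\[
\frac1n\sum_{i=1}^n\E F(\tilde\bw_i)-F(\bw^*)\le LR\sqrt{48\,t_*/t}.
\]
In particular, on every connected graph, time $\Ot\big(h^{-1}(LR/\varepsilon)^2\big)$ suffices for error $\varepsilon\le LR$.
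\end{theorem}

\begin{proof}
The subgradient steps are perturbations with $u=\alpha L\sqrt n$. Since $V(X(0))=0$, Theorem~\ref{thm:contract} gives $\E V(X(k))\le4U^2/\kappa^3$ whenever $2\tau$ divides $k$. Between these times $\sqrt V$ grows by at most $U$. Exchanges preserve the mean, so for every $k$,
\begin{equation}\label{eq:cons}
\frac1n\sum_i\E\|\bw_i(k+1)-\bar\bx(k)\|\le\E\sqrt{V(W(k+1))/n}\le\frac{3U}{\kappa^2\sqrt n}=c\alpha L .
\end{equation}
Convexity and the bound on subgradients give
\[
\langle\bg_i,\bar\bx(k)-\bw^*\rangle\ge f_i(\bar\bx(k))-f_i(\bw^*)-2L\|\bw_i(k+1)-\bar\bx(k)\|.
\]
As $\bar\bx(k+1)=\bar\bx(k)-\frac\alpha n\sum_i\bg_i$, we obtain
\[
\E\|\bar\bx(k+1)-\bw^*\|^2\le\E\|\bar\bx(k)-\bw^*\|^2-2\alpha\,\E\big[F(\bar\bx(k))-F(\bw^*)\big]+(4c+1)\alpha^2L^2 .
\]
Sum over $k<J$. By \eqref{eq:cons}, replacing $\bar\bx(k)$ by $\bw_i(k+1)$ adds at most $c\alpha L^2$ to the average value of $F$. By convexity, the error is therefore at most
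\[
\frac{R^2}{2\alpha J}+4c\alpha L^2=LR\sqrt{8c/J}=LR\sqrt{48\,t_*/t}.\qedhere
\]
\end{proof}

\subsection{Discussion}
With a fixed mixing matrix, the standard network factor multiplying $(LR/\varepsilon)^2$ is the inverse spectral gap, up to logarithms \cite{DAW}. It is of order $n^2$ on the line and $n$ on the square grid. Theorem~\ref{thm:opt} gives $n$ and $\sqrt n$ without adding a variable to the mixing step.

Our optimality claim concerns averaging within Definition~\ref{def:scheme}. We claim no lower bound for optimization. Methods with non-convex updates or additional variables can cross bottlenecks faster \cite{Nar,JSS} and can have a better dependence on $\varepsilon$ in their communication \cite{SBBLM}. With extra registers, one can also simply sum along a spanning tree.

We count exchanges and do not charge for reading nearby values, as in the iteration counts of \cite{VVMT}. On grids of fixed dimension a sorting step reads $O(1)$ values, so the separation holds for messages as well. The constants and the exponent of the logarithm in Theorem~\ref{thm:main} are large, and we make no claim about practical performance. Finally, Sorting Gossip is randomized, discontinuous, and looks beyond nearest neighbors. It therefore lies outside the model of \cite{OT}, although it beats $n^2$ on the line by choosing among three updates: keep, swap and average.

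\section{Conclusions}\label{sec:end}
On every fixed connected graph, a memoryless asynchronous rule with a precomputed layout averages within a polylogarithmic factor of the best scheme of convex pairwise exchanges. On grids it is quadratically faster than state-independent gossip and than any rule that only averages. It remains open whether such a speedup is possible without a precomputed layout, and whether the polylogarithmic factors can be made small.

\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Start from a nonzero vector $\bv$ of mean zero. If $\E V(\bx(t))\le\|\bv\|^2/4$, then by Cauchy--Schwarz
\begin{equation}\label{eq:drop}
\E\langle\bv,\bx(0)-\bx(t)\rangle\ge\|\bv\|^2/2 .
\end{equation}

First let $S$ attain $h$ and let $\bv$ be its centered indicator, so that $\|\bv\|^2\ge|S|/2$. All values stay in an interval of length $1$. Only exchanges across the cut change $\langle\bv,\bx\rangle$. Each changes it by at most $1$ and involves an agent of $\partial S$. Hence \eqref{eq:drop} gives $h|S|t\ge|S|/4$.

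Now let $\bv$ attain $\sigma^2$. An exchange of weight $a\le1/2$ between values at distance $\delta$ changes $\langle\bv,\bx\rangle$ by at most $a\delta$ and lowers $V$ by at least $2a^2\delta^2$. There are at most $nt/2$ exchanges in expectation. By Cauchy--Schwarz, the left side of \eqref{eq:drop} is at most $(nt/2)^{1/2}(\|\bv\|^2/2)^{1/2}$. Thus $t\ge\|\bv\|^2/n=\sigma^2$.

For a state-independent scheme, $\bz(t)=\E\bx(t)$ solves $\dot\bz=-A_t\bz$, where $A_t$ is the Laplacian whose edge weights are intensity times exchange weight. Over $[0,t]$ we have $\int\bz^TA\bz\le\|\bv\|^2/2$ and $\int\bv^TA\bv\le nt/2$. The left side of \eqref{eq:drop} equals $\int\bv^TA\bz$, and Cauchy--Schwarz gives the same bound. \qed

\section{Proof of Proposition~\ref{prop:serve}}\label{app:serve}

At most $2s$ twins have their hub in a given block. So the averages that involve a block have total rate at most $\eta(b+2s)\le p$. An agent takes part in shuffles at rate at most $1/2$. It initiates sorting steps at rate at most $2Kp$, and is selected in them at rate at most $2Kbp$. These rates sum to at most $1$.

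Let $B$ be the parent of $C$. It is connected, since twin blocks have no children. Fix adjacent agents $i\in B$ and $j\in C$, taking $i$ to be the hub if $C$ is a twin block. The multisets of values in $B$ and $C$ can change only at the following clocks: sorting clocks in $B$ or $C$; clocks for lanes $\pm k$ in their parents in $\Tcal_k$, $k\in[K]$; and averaging clocks that involve them. Their total rate is at most $(8Kb+2)p\le1/\omega$.

Consider the event that the clock of $i$ for lane $\lambda$ first rings in the last third of the window, and that none of the other listed clocks rings in the window. It has probability at least $e^{-1}(1-e^{-pb^4})\ge p/(2e)$, and it is independent of the shuffles.

Tag one copy of $y_\lambda(B)$ and one of $y_\lambda(C)$ at the start of the window. On this event, until the ring, the tags in connected blocks perform independent random walks on the spanning trees, with rate $1/(2b)$ per edge.

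The Laplacian of a tree with at most $b$ vertices has spectral gap at least $b^{-2}$. Indeed, a unit vector of mean zero varies by at least $b^{-1/2}$ along some path of fewer than $b$ edges. So after time at least $2b^4$, each tag is at any prescribed agent of its block with probability at least $1/b-e^{-b}\ge1/(2b)$.

If the tags are at $i$ and $j$, then $C$ is served. For a twin block only the first tag matters, because both twins are adjacent to $i$. The probability of service is thus at least $p/(8eb^2)\ge q$. \qed

\section{Proofs of Lemma~\ref{lem:fault} and Theorem~\ref{thm:contract}}\label{app:contract}

\begin{proof}[Proof of Lemma~\ref{lem:fault}]
Let $D$ be the sum, over all blocks, of the labels of the positions whose value exceeds $\theta$. Labels are non-decreasing along a block and symmetric about zero. So full and empty blocks contribute $0$, and a mixed block contributes between $K$ and $K^2$. Thus $M\le D\le K^2M$.

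Shuffles and swaps of equal bits change neither $D$ nor any token. Any other sorting swap, in lane $\lambda$, transfers a bit $1$ from a block with $y_\lambda>\theta$ to a block with $y_\lambda\le\theta$. In the sorted list of the first block, the lowest $1$ becomes a $0$, and its label $\mu$ is at most $\lambda$. In the second block, the highest $0$ becomes a $1$, and its label $\nu$ is at least $\lambda$. So $D$ grows by $\nu-\mu\ge0$.

If $\mu=\nu$, both equal $\lambda$, which labels a single position in each block. The swap is then exactly the recorded move and causes no fault. Otherwise $D$ grows by at least $1$. There are then at most four faults, since the swap and the recorded move each alter at most two token indicators.

Each bit change counted by $\Pi$ causes at most one fault and changes $D$ by at most $K$. Therefore $N(t)\le4\big(D(t)-D(0)+K\Pi(t)\big)+\Pi(t)$, and the lemma follows.
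\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
Write $V_0=V(X(0))$. Throughout $[0,2t_0]$ we have $\sqrt V\le\sqrt{V_0}+U$. This proves the theorem if $U>\kappa\sqrt{V_0}$, so assume $U\le\kappa\sqrt{V_0}$.

The rule commutes with translations, so we may assume that $0$ is a median of each column of $X(0)$. A median is within one standard deviation of the mean. Hence $V_0\le\|X(0)\|_F^2\le2V_0$, and $\|X(t)\|_F\le2\sqrt{V_0}$ on $[0,2t_0]$.

For two vectors or matrices, let $\rho(\bx,\bx')$ be the sum over entries of $\big|x|x|-x'|x'|\big|$. Each summand is the measure, under $2|\theta|\,d\theta$, of the thresholds that separate the two entries. By Cauchy--Schwarz,
\begin{equation}\label{eq:rho}
\rho(\bx,\bx')\le\|\bx-\bx'\|\,(\|\bx\|+\|\bx'\|),
\end{equation}
with Frobenius norms for matrices. Let $H(t)$ be the sum of $\rho(\bx_i(t),\bx_j(t))$ over all agents $i$ with a mate $j$. Let $Z$ be the sum of $\rho(\bx_i,\bx_j)$ over the averages performed in $[0,2t_0]$, evaluated just before each average. The averaging clocks have rate $1/t_0$, so
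\begin{equation}\label{eq:comp}
\E Z=\frac1{t_0}\int_0^{2t_0}\E H(t)\,dt .
\end{equation}

For $t\in[t_0,2t_0]$, the mixing property and Lemma~\ref{lem:fault} give, for each coordinate and threshold,
\[
\gamma\min\{n_0,n_1\}\le4K^2\,\E M(t)+5K\,\E\Pi(2t_0).
\]
Integrate against $2|\theta|\,d\theta$ and sum over the coordinates. Since $0$ is a median, the left side becomes $\gamma\|X(0)\|_F^2$. A mixed block contains an agent whose bit differs from its mate's, so $M(t)$ contributes at most $H(t)$. An average changes one bit if $\theta$ separates the two values and none otherwise, so averages contribute $Z$ to $\Pi$. By \eqref{eq:rho}, perturbations contribute at most $4U\sqrt{V_0}\le4\kappa V_0$. Thus
\[
\gamma V_0\le4K^2\,\E H(t)+5K\,\E Z+20K\kappa V_0 .
\]
Average over $t\in[t_0,2t_0]$, and use \eqref{eq:comp} and $20K\kappa\le\gamma/2$. This gives $\E Z\ge\gamma V_0/(18K^2)$.

Let $\Delta$ be the expected sum of $\|\bx_i-\bx_j\|^2$ over the same averages. The expected sum of $\|\bx_i\|^2$ over their initiators $i$ is at most $2t_0\eta\cdot4V_0=8V_0$. By \eqref{eq:rho},
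\[
\rho(\bx_i,\bx_j)\le\|\bx_i-\bx_j\|^2+2\|\bx_i\|\,\|\bx_i-\bx_j\|,
\]
so $\E Z\le\Delta+2\sqrt{8V_0\Delta}$. If $\Delta\le V_0$, the right side is at most $7\sqrt{V_0\Delta}$. Whether or not $\Delta\le V_0$, we conclude that
\[
\Delta\ge\Big(\frac\gamma{126K^2}\Big)^2V_0\ge8\kappa V_0 .
\]
Averages therefore lower $V$ by $\Delta/2\ge4\kappa V_0$ in expectation. Swaps preserve $V$, and perturbations raise it by at most $2U(\sqrt{V_0}+U)\le3\kappa V_0$ in total.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:simple} and~\ref{lem:wired}}\label{app:mix}

Only the first $\tau$ windows are considered here. The tokens of one lane on one tree have three properties.
\begin{enumerate}[(T1)]
\item They change only by faults and by moves from a child to a parent without a token.
\item In each window, each edge of the tree is served with conditional probability at least $q$.
\item If the child holds a token when its edge is served, then the parent holds one after the accompanying move, if any, and before the accompanying faults.
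\end{enumerate}
Property (T2) is Proposition~\ref{prop:serve}. Property (T3) holds because the offer of maximal dissent is selected. Note that the token may come from another child.

\begin{lemma}\label{lem:tree}
Assume (T1)--(T3) on a tree of depth at most $\ell$, with more than $r$ tokens at the start of some window. Count the windows, from then on, that begin with no token at the root and with at most $r$ new faults so far. The conditional expectation of this count is at most $4(\ell+2r+1)/q$.
\end{lemma}

\begin{proof}
Mark $r+1$ tokens. Marks move with their tokens and are lost when a fault deletes them. If a marked child is served and, after the move, its parent holds an unmarked token, pass the mark to the parent. Marks thus move only toward the root, and by (T3) serving a marked child leaves its parent marked.

Let $d_1\le d_2\le\cdots$ be the depths of the marks, and put $\Psi=\sum_k2^{d_k-2k}$. Moving a mark does not increase any $d_k$. Losing a mark multiplies $\Psi$ by at most $4$.

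Consider a counted window. At its start some mark remains and $d_1\ge1$, so $\Psi\ge1/2$. Call $k$ a \emph{leader} if $k=1$ or $d_k\ge d_{k-1}+2$. The term of any other index is at most half the preceding term. So the leaders carry at least half of $\Psi$.

For each leader $k$, choose a marked block of depth $d_k$. There is no mark at depth $d_k-1$. If the chosen block is served and no mark is lost during the window, then some mark crosses from depth $d_k$ to depth $d_k-1$. In that case the $k$-th term is at least halved.

Let $Y$ be half the fraction of $\Psi$ carried by leaders whose chosen block is served. Then $0\le Y\le1/2$, and the conditional mean of $Y$ is at least $q/4$. Set $Y=0$ in uncounted windows. In any window in which $j\ge0$ marks are lost, $\ln\Psi$ grows by at most $2j-Y$. For $j=0$ we have just shown this, and for $j\ge1$ it follows from $j\ln4+1/2\le2j$.

Initially $\Psi\le2^\ell/3$. Sum up to the start of the last counted window, and add $1/2$ for that window. This gives $\sum Y\le\ell+2r+1$. Taking expectations proves the lemma.
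\end{proof}

On a tree with at most $s$ blocks, this bound is at most $12s/q=\tau/8$.

\begin{lemma}\label{lem:path}
Fix one lane of a wire. The expected number of windows that begin with a token at the far end, no token at the root, and fewer than $s$ faults so far in this lane of the wire is at most $\tau/4$.
\end{lemma}

\begin{proof}
Let the wire have $\ell<s$ edges, and put $r=\lfloor\ell/2\rfloor$. On a path, the vacancies also satisfy (T1)--(T3), with the far end as root. Cut time into stretches, ending each with the first window in which its number of faults exceeds $r$.

At the start of a stretch there are more than $r$ tokens or more than $r$ vacancies. Apply Lemma~\ref{lem:tree} to whichever it is. The stretch then contributes at most $8(\ell+1)/q$ windows in conditional expectation. A completed stretch contains at least $(\ell+1)/2$ faults, so only the first $1+2s/(\ell+1)$ stretches contribute. The total is at most $24s/q=\tau/4$.
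\end{proof}

For a tree $Q$ of $\Tcal_k$, let $n_Q^+$, $n_Q^-$ and $M_Q$ be its initial numbers of full, empty and mixed blocks. Let $N_Q$ be the number of faults in lanes $\pm k$ on $Q$ up to time $t_0$. Then $\sum_QN_Q\le N(t_0)$, the sum being over all trees of all forests. We claim that
\begin{equation}\label{eq:tree}
\min\{n_Q^+,n_Q^-\}\le2\,\E N_Q .
\end{equation}
Suppose the minimum is positive, and write it as $r+1$. Both lanes start with more than $r$ tokens, and the root always lacks a token in one of them. If $N_Q\le r$, every window is therefore counted by Lemma~\ref{lem:tree} in one of the two lanes. By Markov's inequality this has probability at most $1/4$, which proves \eqref{eq:tree}.

\paragraph{Pairing a tree.} The following procedure divides a rooted subtree of $\Gcal$ into blocks. Going down from the root, each unassigned vertex that has a child forms a connected block with one child. The vertices left over are leaves. Pair those with a common parent into twin blocks, and add an unpaired leaf to its parent's block. The new blocks have at most four agents and inherit a tree structure in which twin blocks are leaves. We also use the procedure when the root is already assigned to a connected block. The root then brings at most one more agent into that block.

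\begin{proof}[Proof of Lemma~\ref{lem:simple}]
Pairing a spanning tree of $\Gcal$ gives a layout with a single tree $Q$. By \eqref{eq:tree},
\[
\min\{n_0,n_1\}\le4\big(\min\{n_Q^+,n_Q^-\}+M(0)\big)\le8\Phi .
\]

For the grid, cut $[\ell]$ into intervals of two or three points, and take their products as blocks. These have between $2^m\ge2m$ and $3^m$ agents. Let $\Tcal_k$ consist of the lines of blocks in direction $k$, each rooted at an end. Let $S$ be the set of blocks that are not initially empty. The Efron--Stein inequality bounds the variance of the indicator of $S$ by the sum, over the directions, of its mean variance along lines. Together with \eqref{eq:tree}, it gives
\[
\tfrac12\min\{|S|,|S^c|\}\le\sum_Q\frac{|Q\cap S|\,|Q\setminus S|}{|Q|}\le\sum_Q\big(\min\{n_Q^+,n_Q^-\}+M_Q\big)\le2\,\E N(t_0)+mM(0).
\]
Since $n_1\le b|S|$ and $n_0\le b(|S^c|+M(0))$, we get $\min\{n_0,n_1\}\le4mb\,\Phi$.
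\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wired}]
Call a cluster $Q$ \emph{high} if $n_Q^+\ge n_Q^-$ and \emph{low} otherwise. Let a wire $P$ join a high cluster $Q$ to a low cluster $Q'$, and consider the event
\[
N_Q<n_Q^+,\qquad N_{Q'}<n_{Q'}^-,\qquad N_P<s .
\]
On this event each window is counted in one of three ways. If it begins with the root of $Q$ not full, Lemma~\ref{lem:tree} counts it in lane $-K$ of $Q$. If it begins with the root of $Q'$ not empty, that lemma counts it in lane $K$ of $Q'$. Otherwise $P$ has a full end at $Q$ and an empty end at $Q'$. Then Lemma~\ref{lem:path} counts the window, in a lane determined by which end is the root of $P$.

The three expected counts sum to at most $\tau/2$, so the event has probability at most $1/2$. Both $n_Q^++M_Q$ and $n_{Q'}^-+M_{Q'}$ are at least $s/(2\beta)$. Hence
\[
\E\big[M_Q+N_Q+M_{Q'}+N_{Q'}+N_P\big]\ge s/(4\beta).
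\]

Let $r$ be the smaller of the numbers of high and low clusters. At least $r/2$ wires join the two kinds, and each cluster is an end of at most $K$ wires. Summing over these wires gives $rs\le8\beta K\Phi$.

If there are $r$ high clusters, then by \eqref{eq:tree} the number of blocks that are not empty is at most
\[
rs+\sum_{Q\text{ low}}(n_Q^++M_Q)\le8\beta K\Phi+2\Phi\le10\beta K\Phi .
\]
So $n_1\le10\beta Kb\,\Phi$. If there are $r$ low clusters, the same argument bounds $n_0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

We use four published results. The \emph{load} of a vertex is the total flow on the paths that contain it.
\begin{enumerate}[(F1)]
\item In $\Gcal$, one can route $1/n$ units between all ordered pairs simultaneously, with loads $O(h^{-1}\log n)$. This is the $O(\log n)$ flow-cut theorem for uniform demands and vertex capacities \cite{LR,FHL}. It applies because every partition $(A,C,B)$ with no edge between $A$ and $B$, and $C\neq\emptyset$, has $|C|/(|A\cup C||B\cup C|)\ge h/(3n)$.
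\item In an $n$-vertex graph with maximum degree $\Delta$ and edge expansion $\varphi$, the same demands can be routed with loads and path lengths $O(\Delta\varphi^{-1}\log n)$. This is the short-path theorem of Leighton and Rao \cite{LR}.
\item If all vertices can simultaneously send one unit each to a set of sinks with loads at most $\Lambda$, then there is a spanning forest rooted at the sinks whose trees have $O(\Lambda\log n)$ vertices. This is the confluent flow theorem \cite{CKL}.
\item On an even number, at most $n$, of vertices, suppose one player repeatedly names a bisection and another answers with any perfect matching across it. The first player has a randomized strategy such that, with positive probability, the union of $O(\log^2n)$ answers has edge expansion at least $1/2$ \cite{KRV}.
\end{enumerate}

We also use an elementary \emph{splitting} fact. A connected graph with maximum degree $\Delta$, vertex weights at most $T$, and total weight at least $T$ can be partitioned into connected parts of weight between $T$ and $(\Delta+2)T$. To see this, repeatedly cut from a rooted spanning tree a lowest subtree of weight at least $T$, and add the remainder to the last part.

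We take $C_0$ so large that $n$ exceeds all the quantities of order $\Ot(1/h)$ below.

\paragraph{Step 1: a core of small degree.}
By (F1), there are random paths $\pi(i,j)$ from $i$ to $j$ and a number $1\le\Lambda_1=\Ot(1/h)$ such that $\frac1n\sum_{i,j}\Pr[z\in\pi(i,j)]\le\Lambda_1$ for every vertex $z$. Choose $m$ with $n/\Lambda_1\le2^m\le2n/\Lambda_1$. Choose independent uniform vertices $r_a$, $a\in\{0,1\}^m$, and call them \emph{terminals}. For each edge $aa'$ of the hypercube, independently draw a path $\pi(r_a,r_{a'})$. Let $\Ucal_1$ be the union of these paths. It is connected.

The paths of one hypercube direction are independent, and the expected number of them through a given vertex is at most $1$. By Chernoff's inequality and a union bound, with probability at least $3/4$ every vertex is on $O(\log^2n)$ paths in all. Then $\Ucal_1$ has degree $\Ot(1)$. Since the hypercube has edge expansion $1$, any cut of $\Ucal_1$ with $j$ edges has at most $\Ot(j)$ terminals on one of its sides.

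Next let every vertex $i$ send $2^{-m}$ units to each $r_a$, spread according to the law of $\pi(i,r_a)$. The load of a vertex is a sum over $a$ of independent terms in $[0,\Lambda_1]$, with total mean at most $\Lambda_1$. With probability at least $3/4$, all loads are $O(\Lambda_1\log n)$.

Fix an outcome with both properties. By (F3), $\Gcal$ has a spanning forest rooted at the terminals whose trees have at most $T_1=\Ot(1/h)$ vertices. Given a subgraph $\Ucal$ that contains the terminals, assign each vertex of $\Gcal$ to the first vertex of $\Ucal$ on its forest path to the root. The vertices assigned to $z$ form a \emph{hanging tree} rooted at $z$. Let $w_{\Ucal}(z)\in[1,T_1]$ be its size.

Split $\Ucal_1$ into connected groups whose $w_{\Ucal_1}$-weights lie between $T_1$ and $\Ot(T_1)$. Any $j$ groups have weight at least $jT_1$, so they meet at least $j$ trees of the forest. By Hall's theorem, each group can be given its own tree that it meets. Enlarge each group by a forest path from it to the terminal of that tree, and let $\Ucal$ be $\Ucal_1$ together with these paths.

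The added paths are disjoint, so $\Ucal$ has degree $\Ot(1)$. The enlarged groups are connected, cover the vertices of $\Ucal$, and contain distinct terminals. Each edge belongs to at most two of them. Each has $w_{\Ucal}$-weight $\Ot(T_1)$, because weights on $\Ucal_1$ do not increase and an added path has weight at most $T_1$.

A cut of $\Ucal$ with $j$ edges splits at most $2j$ enlarged groups. One side has $\Ot(j)$ terminals, and so contains $\Ot(j)$ unsplit groups. Therefore
\begin{equation}\label{eq:core}
\text{every cut of $\Ucal$ with $j$ edges has a side of $w_{\Ucal}$-weight $\Ot(j/h)$.}
\end{equation}

\paragraph{Step 2: blocks and clusters.}
Let $K=\lceil C_1\log^3n\rceil$, with the absolute constant $C_1$ determined in Step 3. Since $\Ucal$ has at least $n/T_1\ge2K$ vertices, we can split it into connected \emph{core blocks} of between $2K$ and $\Ot(1)$ vertices. Contract them to get a simple graph $\Gamma$, and let $w(B)$ be the total $w_{\Ucal}$-weight of block $B$. The graph $\Gamma$ has degree $\Ot(1)$ and weights $\Ot(1/h)$. It satisfies \eqref{eq:core}, since each of its edges represents $\Ot(1)$ edges of $\Ucal$.

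Attach to each $B$ a pendant path with $w(B)-1$ new vertices. The resulting graph has $n$ vertices and edge expansion at least $h/\Ot(1)$. Indeed, given a cut, move each pendant path to the side of its base. This moves $\Ot(1/h)$ vertices per cut pendant edge, and \eqref{eq:core} applies to the resulting cut.

Apply (F2) and project the paths to $\Gamma$. We can thus route $w(B)w(B')/n$ units between all ordered pairs of core blocks, with loads and lengths at most some $\Lambda=\Ot(1/h)$. We take $\Lambda$ to be at least every $w(B)$.

Let $T=2\Lambda$. Split $\Gamma$ into connected clusters with weights between $T$ and an integer $T'=\Ot(T)$. There are at least two. By merging two adjacent clusters if needed and doubling $T'$, we make their number even. Fix a rooted spanning tree of each cluster.

\paragraph{Step 3: wires.}
Let $A$ and $A'$ be disjoint sets of $k$ cluster roots each. We claim that $\Gamma$ has at least $k/4$ vertex-disjoint paths from $A$ to $A'$ of length at most $6T'$.

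Let each root in $A$ spread one unit over its cluster, along the spanning tree and in proportion to $w$. Block $B$ receives at most $w(B)/T$. It then spreads this amount over all of $\Gamma$, in proportion to $w$, using the routing of Step 2. Do the same for $A'$ and reverse that flow. Concatenating gives a flow of value $k$ from $A$ to $A'$. Its loads, counted with multiplicity, are at most $1+2\Lambda/T=2$. Its walks have length at most $2T'+2\Lambda\le3T'$.

Half of this flow obeys unit vertex capacities and satisfies
\[
\text{value}-\frac{\text{total flow over all edges}}{6T'}\ \ge\ \frac k4 .
\]
Flows with unit vertex capacities form an integral polytope, so some integral flow satisfies this linear inequality too. It decomposes into vertex-disjoint paths and cycles. Cycles and paths longer than $6T'$ contribute negatively, and each other path contributes at most $1$. This proves the claim.

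Apply the claim repeatedly to the roots that are still unmatched. Any bisection of the roots then receives a perfect matching made of $O(\log n)$ families of disjoint paths. Use these matchings as the answers in (F4). We get $O(\log^3n)$ families whose paths form a multigraph of edge expansion at least $1/2$ on the clusters. The implied constant is absolute, so we can fix $C_1$ to make the number of families less than $K$. Root each path at one end, and take the families as $\Tcal_1,\dots,\Tcal_{K-1}$, leaving unused forests empty.

\paragraph{Step 4: the remaining agents.}
Apply the pairing procedure of Appendix~\ref{app:mix} to every hanging tree, with its root already assigned to its core block. Core blocks stay connected and at most double in size, so $b=\Ot(1)$. Attach the new blocks to the spanning trees of the clusters to form $\Tcal_K$.

Each cluster now has between $T$ and $T'$ agents, and hence between $T/b$ and $T'$ blocks. Wires use only core blocks, which have at least $2K$ agents. The layout is therefore $\beta$-wired, with $s=7T'=\Ot(1/h)$ and $\beta=7bT'/T=\Ot(1)$. \qed

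\begin{thebibliography}{99}
\small
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Automatic Control}, vol. 54, 2009.
\bibitem{BGPS} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Information Theory}, vol. 52, 2006.
\bibitem{UOCR} D. \"Ustebay, B. Oreshkin, M. Coates, and M. Rabbat, ``Greedy gossip with eavesdropping,'' \emph{IEEE Trans. Signal Processing}, vol. 58, 2010.
\bibitem{CLMS} M. Costantini, N. Liakopoulos, P. Mertikopoulos, and T. Spyropoulos, ``Pick your neighbor: Local Gauss-Southwell rule for fast asynchronous decentralized optimization,'' arXiv:2207.07543, 2022.
\bibitem{VVMT} A. Verma, M. M. Vasconcelos, U. Mitra, and B. Touri, ``Maximal dissent: a state-dependent way to agree in distributed convex optimization,'' arXiv:2205.00647, 2022.
\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941, 2010.
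\bibitem{DHN} P. Diaconis, S. Holmes, and R. M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Ann. Applied Probability}, vol. 10, 2000.
\bibitem{CLP} F. Chen, L. Lov\'asz, and I. Pak, ``Lifting Markov chains to speed up mixing,'' in \emph{Proc. STOC}, 1999.
\bibitem{JSS} K. Jung, D. Shah, and J. Shin, ``Distributed averaging via lifted Markov chains,'' arXiv:0908.4073, 2009.
\bibitem{Ol} A. Olshevsky, ``Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control,'' arXiv:1411.4186, 2014.
\bibitem{EHM} M. Even, H. Hendrikx, and L. Massouli\'e, ``Asynchrony and acceleration in gossip algorithms,'' arXiv:2011.02379, 2020.
\bibitem{DSW} A. G. Dimakis, A. D. Sarwate, and M. J. Wainwright, ``Geographic gossip: Efficient averaging for sensor networks,'' arXiv:0709.3921, 2007.
\bibitem{Young} D. Young, ``Iterative methods for solving partial difference equations of elliptic type,'' \emph{Trans. Amer. Math. Soc.}, vol. 76, 1954.
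\bibitem{KBS} A. Kashyap, T. Ba\c{s}ar, and R. Srikant, ``Quantized consensus,'' \emph{Automatica}, vol. 43, 2007.
\bibitem{vLW} J. van Leeuwen and D. Wood, ``Interval heaps,'' \emph{The Computer Journal}, vol. 36, 1993.
\bibitem{KRV} R. Khandekar, S. Rao, and U. Vazirani, ``Graph partitioning using single commodity flows,'' \emph{J. ACM}, vol. 56, 2009.
\bibitem{RZ} S. Rao and S. Zhou, ``Edge disjoint paths in moderately connected graphs,'' \emph{SIAM J. Computing}, vol. 39, 2010.
\bibitem{Nar} H. Narayanan, ``Distributed averaging in the presence of a sparse cut,'' arXiv:0803.3642, 2008.
\bibitem{ABS} N. Alon, R. Boppana, and J. Spencer, ``An asymptotic isoperimetric inequality,'' \emph{Geometric and Functional Analysis}, vol. 8, 1998.
\bibitem{DAW} J. Duchi, A. Agarwal, and M. Wainwright, ``Dual averaging for distributed optimization: Convergence analysis and network scaling,'' arXiv:1005.2012, 2010.
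\bibitem{SBBLM} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' arXiv:1806.00291, 2018.
\bibitem{LR} T. Leighton and S. Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' \emph{J. ACM}, vol. 46, 1999.
\bibitem{FHL} U. Feige, M. Hajiaghayi, and J. R. Lee, ``Improved approximation algorithms for minimum weight vertex separators,'' \emph{SIAM J. Computing}, vol. 38, 2008.
\bibitem{CKL} J. Chen, R. D. Kleinberg, L. Lov\'asz, R. Rajaraman, R. Sundaram, and A. Vetta, ``(Almost) tight bounds and existence theorems for single-commodity confluent flows,'' \emph{J. ACM}, vol. 54, 2007.
\end{thebibliography}

\end{document}
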